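# Probability Maximization with Many Two-Sided Random Linear Inequalities: A Bicriteria Approximation Scheme for Gaussian and Independent Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the maximization, over a compact convex set, of the probability that $m$ two-sided random linear inequalities hold simultaneously. The problem is nonconvex already for $m=2$. For every fixed $\varepsilon>0$, we give a randomized scheme that comes within $\varepsilon$ of the globally optimal probability once the inequalities are widened by the factor $1+\varepsilon$. It uses polynomially many samples, convex projections and arithmetic operations. The number of inequalities, the dimensions and the correlations between rows are unrestricted in two settings: jointly Gaussian data with arbitrary means, if the optimal probability is at least $1/2$; and centered inequalities driven by independent symmetric log-concave factors. For fixed $m$, the result also covers centered inequalities under any symmetric log-concave law with known covariance. The scheme applies stochastic approximation to convex programs that compare the largest row with a function of a few linear statistics of the noise. A failed run identifies $O(\log m)$ new directions in which to look for these statistics. The degree of the polynomial grows very rapidly as $\varepsilon\to0$.

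## I.A INTRODUCTION

We are concerned with the global solution of

$$\max_{x\in X}\ f(x)\triangleq \mathrm{Prob}\{|a_i(x)^T\xi+b_i(x)|\le 1,\ i=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, $\xi$ is a random vector in $\mathbb R^N$, and the maps $a_i,b_i$ are affine. Joint probabilities of this kind go back to Miller and Wagner [24]. They arise, for example, when all line flows of a power network must stay within their limits [4], [22].

Bardakci, Lagoa and Shanbhag [1] treat one centered inequality with $\xi$ uniform on a symmetric convex body. There $1/f$ is convex [7], which allows stochastic approximation to aim at a global solution; see also [18]. A second inequality destroys this structure. If $\xi$ is uniform on $[-1,1]^2$, then $\mathrm{Prob}\{|x_1\xi_1|\le1,|x_2\xi_2|\le1\}=1/(x_1x_2)$ for $x_1,x_2\ge1$, so no superlevel set with level in $(0,1)$ is convex. We ask whether global optimization survives the loss of convexity when $m$ is large.

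*Computational schemes:* Earlier work falls into four groups.

*Convexity at high levels.* Joint constraints can become convex above a probability threshold that depends on the data or the dimension [17], [29].

*Approximations.* The conditional value-at-risk (CVaR) and Bernstein approximations [26], [27] are convex, but further computation does not remove their conservatism.

*Sampling and mixed-integer approaches.* Sample average approximation is consistent [23], but leads to nonconvex programs without a polynomial bound on the effort.

*Approximation schemes.* Polynomial-time schemes are known for knapsack and allocation problems with one or a fixed number of inequalities and independent items [9], [10], [16], [21]. Widening the capacity by $1+\varepsilon$ is a common device there [21].

*Contributions.* Theorem 1 gives a polynomial-time scheme for (1), with tolerance $\varepsilon$ in both the probability and the width. The number $m$ is part of the input for Gaussian noise (optimal value at least $1/2$) and for independent symmetric log-concave noise ($b_i\equiv0$). We know of no earlier guarantee of this kind for unrestricted $m$, even for Gaussian data. For fixed $m$ and $b_i\equiv0$, the theorem covers all symmetric log-concave laws with known covariance.

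The scheme does not search for the noise directions that matter at an optimal decision, since there are exponentially many possibilities. We show that deleting the undiscovered directions essentially cannot lower the probability of success. If a convex program fails to match the resulting system, then its subgradients expose part of what was deleted.

Several ingredients have precedents. Theorem 2 is related to the sparsification of Gaussian suprema by De, Nadimpalli, O'Donnell and Servedio [11] and to Friedgut's junta theorem [14]. The separation of large and small coefficients is used in [9], [10], and the potential argument is in the style of Frieze and Kannan [15]. The Gaussian comparison above level $1/2$, which we reprove, appears in Fogarty [13].

*Organization of paper.* Section II collects notation and known results. Section III states the main theorem and develops the alternative formulation. Section IV presents and analyzes the scheme. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

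## II. NOTATION AND PRELIMINARY RESULTS

### A. Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the spectral norm. The unit balls of $\ell_1$ and $\ell_2$ are $B_1$ and $B_2$. The orthogonal projection onto a subspace $E$ is $P_E$, and the projection onto a convex set $Z$ is $\Pi_Z$. For $H\subset\{1,\dots,N\}$, we put $\mathbb R^H=\mathrm{span}\{e_j:j\in H\}$ and $\xi_H=P_{\mathbb R^H}\xi$. The coordinatewise product is $u\circ v$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in decreasing order, and $C$ denotes absolute constants.

**Definition 1 (Log-concavity):** A law $\mu$ is log-concave if $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for nonempty closed sets $A,B$ and $0<\lambda<1$. It is *symmetric* if it is invariant under $\xi\mapsto-\xi$, and *isotropic* if it has mean zero and identity covariance.

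**Definition 2 (Product vector):** A product vector has independent, symmetric, log-concave coordinates of variance one.

**Definition 3 (Flatness):** A subspace $W$ is $\rho$-flat if $\|P_We_j\|\le\rho$ for all $j$.

### B. Preliminary Results

**Lemma 1:** Log-concavity is preserved by linear images, independent sums and weak limits. Let $\xi$ be symmetric and log-concave, and let $V$ be a seminorm with $\mathbb EV(\xi)>0$.

(i) (Anderson) $\mathrm{Prob}\{\xi+y\in\mathcal K\}\le\mathrm{Prob}\{\xi\in\mathcal K\}$ for all $y$ and all closed symmetric convex $\mathcal K$.

(ii) $(\mathbb EV^r)^{1/r}\le Cr\,\mathbb EV$ for $r\ge1$, and $\mathrm{Prob}\{V\le t\,\mathbb EV\}\le Ct$ for $t>0$.

(iii) If $\xi$ is a product vector, then $\mathrm{Var}\,F(\xi)\le12\,\mathbb E\|\nabla F(\xi)\|^2$ for locally Lipschitz $F$.

*Proof:* See [8], [19] for (i) and (ii). For (iii), tensorize the one-dimensional bound of [6]. ∎

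Let $\varsigma$ be a vector of independent random signs. A product vector $\xi$ has the law of $\varsigma\circ|\xi|$, and $\mathbb E|\xi_j|\ge1/C$. Jensen's inequality and the contraction principle [20] therefore give

$$\mathbb EV(\varsigma)\le C\,\mathbb EV(\xi)\quad\text{for every seminorm }V.\tag{2}$$

**Lemma 2:** Let $\xi$ be a product vector with $\mathbb E\max_i|a_i^T\xi|\le B$. For every $\tau>0$ there is a subspace $S$ of dimension at most $\exp(CB^2/\tau^2)$ such that $a_i\in S+\tau B_2+CB\,B_1$ for all $i$.

*Proof:* By (2) and the theorem of Bednorz and Latała [3], $\{\pm a_i\}\subset CB\,B_1+A$, where $\mathbb E\sup_{a\in A}a^Tg\le CB$ for a standard Gaussian $g$. By Sudakov's inequality [20], $A$ is covered by $\exp(CB^2/\tau^2)$ balls of radius $\tau$. Take the span of their centers. ∎

**Lemma 3:** Let $g$ be standard Gaussian on $W^\perp$, let $\mathcal K$ be closed and convex, and let $\Phi$ be the normal distribution function. Then $y\mapsto\Phi^{-1}(\mathrm{Prob}\{g+y\in\mathcal K\})$, $y\in W$, has a convex hypograph.

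*Proof:* See Ehrhard [12]. ∎

The next result is needed only for general log-concave laws.

**Lemma 4:** The cumulant tensors $\kappa_r$, $r\ge2$, of an isotropic log-concave vector satisfy $\|\kappa_r(u,\cdot,\dots,\cdot)\|\le C^{r-1}(r-1)!\,\|u\|$.

*Proof:* See Bizeul, Klartag and Lehec [5, Sections 4–6]. ∎

## III. PROBLEM STATEMENT

Define

$$U_x(\xi)\triangleq\max_i|a_i(x)^T\xi+b_i(x)|,\qquad f_\varepsilon(x)\triangleq\mathrm{Prob}\{U_x\le1+\varepsilon\},$$

and let $f^*$ be the optimal value of (1). It is attained because $f$ is upper semicontinuous.

**Problem 1:** Given $\varepsilon\in(0,1/2)$, find $\hat x\in X$ with $f_\varepsilon(\hat x)\ge f^*-\varepsilon$.

**Assumption 1:** One of the following holds.

(A) $\xi$ is standard Gaussian and $f^*\ge1/2$.

(B) $\xi$ is a product vector and all $b_i\equiv0$.

(C) $\xi$ is isotropic, symmetric and log-concave, all $b_i\equiv0$, and $m$ is fixed.

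A known covariance can be absorbed into the maps $a_i$. In particular, (A) covers every jointly Gaussian coefficient matrix. From now on, a *constant* is a number that depends only on $\varepsilon$ in cases (A) and (B), and only on $(\varepsilon,m)$ in case (C).

Let $z(x)\in\mathbb R^{m\times(N+1)}$ have rows $(a_i(x)^T,b_i(x))$. A *projection* minimizes $\|z(x)-z\|$ over $\{x\in X:\|z(x)\|\le R\}$ for given $z$ and $R$; this is a convex program. An *operation* is a projection, a sample of $\xi$, a random index, an arithmetic step, or the diagonalization of a symmetric $N\times N$ matrix.

**Theorem 1 (Main result):** Suppose Assumption 1 holds. There are a constant $c$ and a randomized scheme that solves Problem 1 with probability at least $1-\beta$, for any $\beta\in(0,1/2)$, in at most $n(2mN)^c\log^2(2/\beta)$ operations.

The proof is in Section IV-B.

**Corollary 1 (Chance constraints):** Let $v^*=\min\{q^Tx:x\in X,\ f(x)\ge p\}$ be finite. Suppose Assumption 1 holds, with $p\ge1/2$ in case (A), and let $\Delta$ be the length of the range of $q^Tx$ on $X$. Then $r+1$ calls to the scheme produce, with probability at least $1-\beta$, a point $\hat x\in X$ with

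$$q^T\hat x\le v^*+2^{-r}\Delta,\qquad f_\varepsilon(\hat x)\ge p-\varepsilon .$$

*Proof:* For a level $v$, run the scheme on $X\cap\{q^Tx\le v\}$ with tolerance $\varepsilon/4$. Estimate $f_\varepsilon$ at the output within $\varepsilon/4$, and accept if the estimate is at least $p-\varepsilon/2$. Allow failure probability $\beta/(r+1)$ per level. Every $v\ge v^*$ is accepted, and every accepted point has $f_\varepsilon\ge p-\varepsilon$. Start at the largest level and bisect. ∎

### A. Alternative formulation

**Problem 2:** Given a *threshold function* $G:\mathbb R^N\to\mathbb R$, solve

$$\min_{x\in X}\ \mathbb E\big[(U_x(\xi)-G(\xi))_+\big].\tag{3}$$

This is a convex stochastic program. With constant $G$, it underlies the CVaR approximation [27]. We let $G$ depend on a few linear statistics of $\xi$, with directions taken from a known subspace $E$. Put $\delta\triangleq\varepsilon/8$.

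**Lemma 5:** Fix constants $K,\Lambda$. For every subspace $E$ one can list a family $\mathcal G(E)$ of at most $c_1^{1+\dim E}$ explicit functions, with $c_1$ a constant, that has the following property. Suppose $G_0$ is $\Lambda$-Lipschitz, $\mathbb E|G_0|\le\Lambda$, and $G_0$ depends only on the projection of $\xi$ onto a subspace of $E$ of dimension at most $K$. Then $\mathbb E|G-G_0|\le\delta^2/2$ for some $G\in\mathcal G(E)$.

*Proof:* Write $G_0=\gamma_0(v_1^T\xi,\dots,v_K^T\xi)$, with orthonormal $v_l\in E$ padded by zeros. Here $\gamma_0$ is $\Lambda$-Lipschitz and $|\gamma_0(0)|\le\Lambda(1+\sqrt K)$. Round each $v_l$ to a lattice $\alpha$-net of the unit ball of $E$, which has at most $(C/\alpha)^{\dim E}$ points. Replace $\gamma_0(y)$ by $\min_w(\gamma_w+\Lambda\|y-w\|)$, where $w$ runs over an $\alpha$-net of the ball of radius $r$ in $\mathbb R^K$ and $\gamma_w$ is $\gamma_0(w)$ rounded to a multiple of $\alpha$. The expected error is at most $\alpha+2\Lambda(\alpha+K/r)+\Lambda\alpha\sqrt K$. Choose $\alpha$ small and $r$ large. ∎

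### B. Reduction of the maximum to a few statistics

For a product vector, the projection onto a flat subspace behaves like an independent Gaussian.

**Lemma 6:** Let $\xi$ be a product vector, and let $W$ be $\rho$-flat with an orthonormal basis $(u_l)$ of size at most $k$. Let $g$ be an independent standard Gaussian on $W$. Suppose $\Psi:W\times\mathbb R^N\to\mathbb R$ satisfies

$$|\Psi(y,z)-\Psi(y',z')|\le\ell\|y-y'\|+\mathcal N(z-z')$$

for a seminorm $\mathcal N$. Then

$$|\mathbb E\Psi(P_W\xi,\xi)-\mathbb E\Psi(g,\xi)|\le Ck\Big(\rho\ell\sqrt k+\rho\,\mathbb E\mathcal N(\xi)+\max_l\mathcal N(u_l)\Big).$$

*Proof:* See Appendix. ∎

**Theorem 2:** Let $\xi$ be a product vector, $U(\xi)=\max_i|a_i^T\xi+b_i|$, $L\ge1$ and $0<\sigma\le1/2$. Suppose that

$$\|a_i\|\le L,\qquad \mathbb E\max_i|a_i^T\xi|\le L',\qquad a_i\in T+\sigma B_2+LB_1,$$

where $T$ is a subspace of dimension at most $k$. Then there are a set $H$ with $|H|\le h(k,L,L',\sigma)$ and a $2L$-Lipschitz function $G_0$, depending only on the projection onto $T+\mathbb R^H$, such that $\mathbb E|U-G_0|\le24\sigma$.

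*Proof:* See Appendix. ∎

The bound $h$ depends on neither $m$ nor $N$, and the error does not grow with $k$.

### C. Deleting the undiscovered directions

We may assume $f^*\ge\varepsilon$, since otherwise every point solves Problem 1. Fix a maximizer $x^*$ and write $a_i=a_i(x^*)$, $b_i=b_i(x^*)$, $U=U_{x^*}$ and $V(\xi)=\max_i|a_i^T\xi|$.

In case (A), $|b_i|>1$ would force $f^*<1/2$. Hence $|b_i|\le1$ and $\mathrm{Prob}\{V\le2\}\ge\varepsilon$ in all cases. By Lemmas 1(ii) and 2, there is $L=C/\varepsilon\ge1$ with

$$\mathbb EV\le L,\qquad\|a_i\|\le L,\tag{4}$$

for which the following choices are possible.

- In cases (A) and (B), put $\tau=\delta^2/(240L)$ and choose a subspace $S$ with $a_i\in S+\tau B_2+LB_1$ for all $i$.
- In case (C), put $\tau=\delta^2/(12L\sqrt m)$ and $S=\mathrm{span}\{a_i\}$.

In every case $\dim S\le k$ for a constant $k\ge1$. The subspace $S$ is used only in the analysis.

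For a known subspace $E$, let $W=W(E)\subset E^\perp$ be spanned by the left singular vectors of $(I-P_E)|_S$ with singular value at least $\tau$. This is the part of $S$ not yet discovered. For $s\in S$,

$$\|s-P_Es-P_Ws\|\le\tau\|s\|.\tag{5}$$

Define

$$U^W(\xi)\triangleq U(\xi-P_W\xi),\qquad \phi(E)\triangleq\mathrm{tr}(P_EP_S)\in[0,k].$$

**Lemma 7:** If $E'\supset E$ and $\|P_{E'}u\|^2\ge\theta$ for a unit vector $u\in W(E)$, then $\phi(E')\ge\phi(E)+\tau^2\theta$.

*Proof:* Write $u=(I-P_E)s$ with $s\in S$ and $\|s\|\le1/\tau$. Then $(P_{E'}-P_E)s=P_{E'}u$, and $\phi(E')-\phi(E)=\|(P_{E'}-P_E)P_S\|^2$. ∎

We next define the *enlargements* $E^+$ of $E$, in terms of constants $h$, $r_0$ and $\rho$. In cases (A) and (B), they are the subspaces $E+\mathbb R^H$ with $|H|\le h$. In case (C), define a positive semidefinite matrix $Q_E$ by

$$u^TQ_Eu=\sum_{r=2}^{r_0}\sum_v\|\kappa_r(v,u,\cdot,\dots,\cdot)\|^2,$$

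where $v$ runs over an orthonormal basis of $E$. By Lemma 4 and the symmetry of $\kappa_r$, there is a constant $c_2$ with

$$\|Q_E\|_{\rm op}\le c_2,\qquad\mathrm{tr}\,Q_E\le c_2\dim E.\tag{6}$$

Let $\hat Q_E$ be an estimate with $\|\hat Q_E-Q_E\|_{\rm op}\le\rho$. The single enlargement in case (C) adds to $E$ the eigenvectors of $\hat Q_E$ with eigenvalue at least $2\rho$. By (6), there are at most $c_2\dim E/\rho$ of them.

**Proposition 1:** The constants $h,r_0,\rho,K,\Lambda$ and $\theta_0>0$ can be chosen so that, for every $E$, one of the following holds with $W=W(E)$.

(i) $\|P_{E^+}u\|^2\ge\theta_0$ for some enlargement $E^+$ and some unit vector $u\in W$.

(ii) For some enlargement $E^+$ and some $G\in\mathcal G(E^+)$,

$$\mathrm{Prob}\{U^W\le1+\delta\}\ge f^*-\delta,\qquad\mathbb E|U^W-G|\le\delta^2.\tag{7}$$

*Proof:* See Appendix. ∎

The function $U^W$ need not equal $U_x$ for any $x\in X$. The next section shows that stochastic approximation either matches it or increases $\phi$.

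## IV. STOCHASTIC APPROXIMATION SCHEMES

### A. A stochastic approximation scheme with a certificate

Let $R=2L\sqrt m$ and $Z=\{z(x):x\in X,\ \|z(x)\|\le R\}$. This compact convex set contains $z^*=z(x^*)$ by (4). If $Z$ is empty, then $f^*<\varepsilon$ and we return any point of $X$.

Let $y_i(z,\xi)$ be the inner product of row $i$ of $z$ with $(\xi,1)$, and put $y_{-i}=-y_i$. Given $G$, define a label $j(z,\xi)\in\{0,\pm1,\dots,\pm m\}$. It is $0$ if $\max_jy_j(z,\xi)\le G(\xi)$, and otherwise it is the first maximizing index. Let $s(z,\xi)$ be the gradient in $z$ of the selected $y_j$, with $s=0$ for label $0$. Thus $\|s\|^2\le\|\xi\|^2+1$.

From any $z_1\in Z$, run the projected scheme of [25] with independent samples $\xi^t$:

$$z_{t+1}:=\Pi_Z\big(z_t-\gamma\,s(z_t,\xi^t)\big),\quad t=1,\dots,\nu,\qquad\gamma=\frac{2R}{\sqrt{(N+1)\nu}}.\tag{SA}$$

The projections supply points $x_t\in X$ with $z(x_t)=z_t$. Let $\bar x$ be the average of $x_1,\dots,x_\nu$.

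Now freeze the trajectory. Let $J=j(z_t,\xi)$, with $t$ uniform on $\{1,\dots,\nu\}$ and $\xi$ a fresh sample. With $m'=2m+1$, define the *certificate*

$$M\triangleq\sum_j\frac{\mu_j\mu_j^T}{p_j+1/m'},\qquad p_j=\mathrm{Prob}\{J=j\},\quad\mu_j=\mathbb E[\xi\,1_{J=j}].$$

Then $0\preceq M\preceq\mathrm{Cov}(\mathbb E[\xi\mid J])\preceq I$.

**Proposition 2:** Let $\nu\ge16R^2(N+1)/(\beta_0^2\delta^4)$. With probability at least $1-\beta_0$, every subspace $W$ satisfies

$$\mathbb E(U_{\bar x}-G)_+\le\delta^2+\mathbb E|U^W-G|+L\sqrt{2\,\mathrm{tr}(P_WM)}.\tag{8}$$

*Proof:* Consider the affine functions

$$l_t(z)=\mathbb E_\xi\big[1_{j(z_t,\xi)\ne0}\,(y_{j(z_t,\xi)}(z,\xi)-G(\xi))\big].$$

We have $l_t(z_t)=\mathbb E(U_{x_t}-G)_+$, and $\nabla l_t$ is the conditional mean of $s_t=s(z_t,\xi^t)$. Since $\Pi_Z$ is nonexpansive,

$$\sum_t\langle s_t,z_t-z^*\rangle\le\frac{2R^2}\gamma+\frac\gamma2\sum_t\|s_t\|^2.$$

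The terms $\langle\nabla l_t-s_t,z_t-z^*\rangle$ are martingale differences with second moment at most $4R^2(N+1)$. Hence the positive part of $\nu^{-1}\sum_t(l_t(z_t)-l_t(z^*))$ has mean at most $4R\sqrt{(N+1)/\nu}\le\beta_0\delta^2$. By Markov's inequality and convexity, with probability at least $1-\beta_0$,

$$\mathbb E(U_{\bar x}-G)_+\le\delta^2+\mathbb E\big[1_{J\ne0}(y_J(z^*,\xi)-G)\big].$$

Put $a_{-i}=-a_i$. For $j\ne0$ we have $y_j(z^*,\xi)\le U^W(\xi)+a_j^TP_W\xi$. The last expectation is therefore at most $\mathbb E|U^W-G|+L\sum_j\|P_W\mu_j\|$. Apply the Cauchy–Schwarz inequality with the weights $p_j+1/m'$, which sum to $2$. ∎

Although $M$ can have rank of order $m$, it has only $O(\log m)$ large eigenvalues. This is what keeps the effort polynomial in $m$.

**Lemma 8:** If $\xi$ is a product vector, then $\lambda_d(M)\le28\sqrt{(\log m')/d}$ for $1\le d\le N$.

*Proof:* See Appendix. ∎

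### B. Stochastic approximation with subspace enlargement

Set

$$\theta=\frac{\delta^4}{10L^2k},\qquad D=1+\Big\lfloor\frac k{\tau^2\min(\theta,\theta_0)}\Big\rfloor .$$

Let $d=\lceil(28/\theta)^2\log m'\rceil$ in cases (A) and (B), and $d=m'$ in case (C). Lemma 8, or the bound $\mathrm{rank}\,M\le m'$, shows that all eigenvalues of $M$ after the first $d$ are at most $\theta$.

**Scheme (SE-SA).** Start at $E=\{0\}$. At a node $E$, do the following for every enlargement $E^+$ and every $G\in\mathcal G(E^+)$, using fresh samples.

1. Run (SA) with $\beta_0=1/(10D)$ and $\nu$ as in Proposition 2, and record $\bar x$.
2. Compute an estimate $\hat M$ such that $\|\hat M-M\|_{\rm op}\le\theta$ with probability at least $1-\beta_0$.
3. Create the child $E'$ spanned by $E^+$ and the $\min(d,N)$ leading eigenvectors of $\hat M$.

Stop after $D$ generations. Repeat the whole procedure $\lceil\log_2(2/\beta)\rceil$ times. Estimate $f_\varepsilon$ within $\delta$ at all recorded points, with total failure probability at most $\beta/2$, and return the point with the largest estimate.

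*Proof (Theorem 1):* *Effort.* In cases (A) and (B), every subspace has dimension at most $D(h+d)=O(\log m')$. By Lemma 5, a node has at most $(N+1)^h(2m)^{O(1)}$ children. In case (C), all dimensions are bounded by a constant. Since $D$ is a constant, the tree has $(2mN)^{O(1)}$ nodes.

Each run of (SA) takes $O(mN)$ steps. The denominators in $M$ are at least $1/m'$ and $\|\mu_j\|\le1$, so by Chebyshev's inequality polynomially many samples suffice in step 2. In case (C), estimate the moments of order at most $r_0$ once per repetition. By Lemma 1(ii), $(2N)^{O(1)}$ samples give the cumulant tensors within any constant Euclidean error with probability $9/10$. This makes $\|\hat Q_E-Q_E\|_{\rm op}\le\rho$ for all $E$ at once. Hoeffding's inequality bounds the cost of the final selection.

*Correctness.* We follow one path in the tree. At a node $E$, suppose first that Proposition 1(i) holds. Take that enlargement and any $G$. By Lemma 7, $\phi$ increases by at least $\tau^2\theta_0$.

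Otherwise take $E^+$ and $G$ from (7), and suppose that steps 1 and 2 succeed. If $\mathrm{tr}(P_WM)>5k\theta$, some unit vector $u\in W$ satisfies

$$5\theta<u^TMu\le\theta+u^T\hat Mu\le3\theta+2\|P_{E'}u\|^2.$$

Here we used that $\|\hat M\|_{\rm op}\le2$ and that the omitted eigenvalues of $\hat M$ are at most $2\theta$. By Lemma 7, $\phi$ increases by at least $\tau^2\theta$.

If instead $\mathrm{tr}(P_WM)\le5k\theta$, then (7) and (8) give $\mathbb E(U_{\bar x}-G)_+\le3\delta^2$. Hence $\mathbb E(U_{\bar x}-U^W)_+\le4\delta^2$, and Markov's inequality yields

$$f_\varepsilon(\bar x)\ge\mathrm{Prob}\{U^W\le1+\delta\}-\mathrm{Prob}\{U_{\bar x}-U^W>\delta\}\ge f^*-5\delta.\tag{9}$$

Since $\phi\le k$, these increases cannot occur $D$ times. So (9) holds somewhere on the path, unless a run or an estimate on that path fails. Each branch is chosen before its samples are drawn, so this has probability at most $2D\beta_0+1/10<1/2$. After the repetitions and the final selection, $f_\varepsilon(\hat x)\ge f^*-7\delta$ with probability at least $1-\beta$. ∎

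## V. EXAMPLES

The examples are analytical. The constants in Theorem 1 are too large for a literal implementation.

**Example 1 (Constant thresholds do not suffice):** Let $X$ be the unit simplex in $\mathbb R^n$ and let $\xi$ be standard Gaussian. Take one row $(\varsigma\circ x)^T\xi/0.7$ for each $\varsigma\in\{-1,1\}^n$, so that $U_x=\sum_jx_j|\xi_j|/0.7$. At a vertex, $f=2\Phi(0.7)-1>1/2$.

For every constant $G$, convexity and symmetry make the barycenter a solution of (3). There $U_x\to\sqrt{2/\pi}/0.7>1.1$ in probability as $n\to\infty$, so $f_{0.1}\to0$. With $G=|\xi_1|/0.7$, the unique solution of (3) is the vertex $e_1$.

**Example 2 (Uniform noise on $\ell_q$ balls):** Let $b_i\equiv0$, let $m$ be arbitrary, and let $\xi$ be uniform on the unit ball of $\ell_q^N$, $1\le q<\infty$. The case $q=2$ is the distribution used in the examples of [1].

By [2], $\xi$ has the law of $\zeta/\Gamma^{1/q}$, where $\zeta$ is a multiple of a product vector and $\Gamma$ is a gamma variable of shape $1+N/q$. The variance of $q^{-1}\log\Gamma$ is at most $2/N$. If $N\ge8/\varepsilon^3$, we can therefore rescale $\zeta$ so that $\xi=r\zeta$ with $r\in[(1+\varepsilon)^{-1},1+\varepsilon]$, except with probability $\varepsilon$. Applying case (B) to $\zeta/(1+\varepsilon)$ gives $f_{7\varepsilon}(\hat x)\ge f^*-3\varepsilon$.

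## VI. CONCLUSION

Up to fixed tolerances in probability and width, problem (1) can be solved globally with polynomially many convex stochastic programs, for any number of inequalities. This holds for Gaussian data with optimal value at least $1/2$, and for centered systems driven by independent symmetric log-concave factors.

For general symmetric log-concave noise we have proved the result only for fixed $m$, because Lemma 6 and Theorem 2 use independence. Removing that restriction and reducing the dependence on $\varepsilon$ remain open.

## APPENDIX

*Proof (Lemma 6):* We use Stein's method [28]. Let $\varrho_j$ be the density of $\xi_j$, and set $\psi_j(t)=\varrho_j(t)^{-1}\int_{|t|}^\infty s\varrho_j(s)\,ds$. Then $\mathbb E[\xi_jF(\xi)]=\mathbb E[\psi_j(\xi_j)\partial_jF(\xi)]$ for smooth Lipschitz $F$, and $\mathbb E\psi_j(\xi_j)=1$.

Log-concavity gives $\varrho_j(|t|+s)/\varrho_j(t)\le\varrho_j(s)/\varrho_j(0)$ for $s\ge0$, and $\varrho_j(0)\ge1/C$ because the variance is one. So $0\le\psi_j(t)\le C(1+|t|)$. Write $\psi=(\psi_j(\xi_j))_j$. For any seminorm $\mathcal N$ and $\|u\|_\infty\le\rho$, symmetrization, contraction and (2) give

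$$\mathbb E\mathcal N(u\circ\psi-u)\le2\,\mathbb E\mathcal N(u\circ\psi\circ\varsigma)\le C\rho\,\mathbb E\mathcal N(\xi).\tag{10}$$

By mollification we may assume that $\Psi$ is smooth. Put $\Psi_t(y,z)=\mathbb E_g\Psi(y\cos t+g\sin t,z)$ for $0<t<\pi/2$. Let $\partial_l$ denote the derivative in $y$ along $u_l$, and let $F_l=\partial_l\Psi_t$. The Ornstein–Uhlenbeck equation reads

$$\frac d{dt}\mathbb E\Psi_t(P_W\xi,\xi)=\tan t\sum_l\mathbb E\big[\partial_lF_l(P_W\xi,\xi)-(u_l^T\xi)F_l(P_W\xi,\xi)\big].$$

Gaussian integration by parts gives $F_l=\cot t\;\mathbb E_g[(u_l^Tg)\Psi(y\cos t+g\sin t,z)]$. Thus $F_l$ obeys the Lipschitz bound of $\Psi$ multiplied by $\cot t$.

By the identity for $\psi_j$, $\mathbb E[(u_l^T\xi)F_l]$ is the expected derivative of $F_l$ in the direction $(P_W(u_l\circ\psi),\,u_l\circ\psi)$. The term $\partial_lF_l$ is the derivative in the direction $(u_l,0)$. The right side above is therefore bounded in absolute value by

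$$\sum_l\mathbb E\big[\ell\|P_W(u_l\circ\psi-u_l)\|+\mathcal N(u_l\circ\psi-u_l)+\mathcal N(u_l)\big].$$

Flatness gives $\|u_l\|_\infty\le\rho$. Apply (10) to $\|P_W\cdot\|$ and to $\mathcal N$, and integrate in $t$. ∎

*Proof (Theorem 2):* Write $V(z)=\max_i|a_i^Tz|$. Let $0<\rho\le\sigma/L$, to be fixed last.

*Step 1: the flat part of $T$.* Let $H_0=\{j:\|P_Te_j\|>\rho\sigma/L\}$, so that $|H_0|\le kL^2/(\rho\sigma)^2$. Let $P_0$ be the projection that sets the coordinates in $H_0$ to zero. Let $T'$ be spanned by the left singular vectors of $P_0|_T$ with singular value at least $\sigma/L$, and put $P=P_{T'}$.

Every unit vector of $T'$ equals $P_0s$ with $s\in T$ and $\|s\|\le L/\sigma$. Hence $T'$ is $\rho$-flat, vanishes on $H_0$, and lies in $T+\mathbb R^{H_0}$. Also, $P_0-P$ is an orthogonal projection.

Write $a_i=s+u+u'$ with $s\in T$, $u\in\sigma B_2$ and $u'\in LB_1$. Then $\|s\|\le3L$, so $\|(P_0-P)s\|\le3\sigma$. Moreover $\|Pu'\|\le L\rho\le\sigma$. Consequently

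$$(P_0-P)a_i\in5\sigma B_2+LB_1.\tag{11}$$

*Step 2: smoothing.* Put $\alpha=\sigma/L^2$ and

$$\tilde U(z)=\max\big\{v^Tz+b-\tfrac\alpha2\|v\|^2:\ (v,b)\in\mathrm{conv}\{\pm(a_i,b_i)\}\big\}.$$

Then $0\le U-\tilde U\le\sigma/2$. The maximizing $v=v(z)$ is unique and equals $\nabla\tilde U(z)$. Adding the optimality conditions at two points gives

$$\alpha\|v(z)-v(z')\|^2\le(v(z)-v(z'))^T(z-z')\le2V(z-z').\tag{12}$$

Set $w(z)=(P_0-P)v(z)$. Then $\|w\|\le L$, and $w\in5\sigma B_2+LB_1$ by (11).

*Step 3: few coordinates of $w$ matter.* Let $g$ be an independent standard Gaussian on $T'$, and put $\omega=g+(I-P)\xi$. This vector is log-concave, and $\mathbb EV(\omega)\le L''\triangleq L'+2L\sqrt k+1$. Let $R_0=L''L^2/\sigma^2$ and $\Omega=\{V\le R_0\}$. Then $\mathrm{Prob}\{\omega\notin\Omega\}\le\sigma^2/L^2\le1/2$. Define

$$t=\sigma^2/L,\qquad\lambda=\frac{\alpha t^2}{4R_0},\qquad A_j=\{z\in\Omega:|w_j(z)|\ge2t\},\qquad\pi_j=\mathrm{Prob}\{\omega\in A_j\}.$$

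By (12), $|w_j|\ge t$ on $(1-\lambda)A_j+\lambda\Omega$. Log-concavity gives $\mathrm{Prob}\{|w_j(\omega)|\ge t\}\ge\pi_j^{1-\lambda}/2$. Since $\|w\|\le L$, it follows that

$$\sum_j\pi_j^{1-\lambda}\le2L^2/t^2.$$

Choose $\pi_0>0$ with $2\pi_0^\lambda L^2/t^2=\sigma^2/L^2$, and let $H_1=\{j:\pi_j>\pi_0\}$. Then $\sum_{j\notin H_1}\pi_j\le\sigma^2/L^2$ and $|H_1|\le h_1\triangleq2L^2/(t^2\pi_0)$. Note that $h_1$ does not depend on $\rho$.

Let $H=H_0\cup H_1$, and let $w^\circ$ be the restriction of $w(\omega)$ to the complement of $H$. Outside an event of probability $2\sigma^2/L^2$ we have $\|w^\circ\|_\infty\le2t$. There,

$$\|w^\circ\|^2=(w^\circ)^Tw\le5\sigma\|w^\circ\|+2\sigma^2,$$

so $\|w^\circ\|\le6\sigma$. Thus $\mathbb E\|w^\circ\|^2\le38\sigma^2$.

The vector $w^\circ$ is the gradient of $\tilde U(\omega)$ in the coordinates of $\xi$ outside $H$. Define

$$\bar G(y,\xi_H)=\mathbb E[U(y+(I-P)\xi)\mid\xi_H],$$

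which is $L$-Lipschitz in each argument. Applying Lemma 1(iii) conditionally on $(g,\xi_H)$ gives

$$\mathbb E|U(\omega)-\bar G(g,\xi_H)|\le\sqrt{12\cdot38}\,\sigma+\sigma/2\le23\sigma.\tag{13}$$

*Step 4: replacing $g$ by $P\xi$.* Condition on $\xi_{H_0}$, and apply Lemma 6 in the remaining coordinates to

$$\Psi(y,z)=|U(y+(I-P)z)-\bar G(y,z_H)|.$$

We may take $\ell=2L$ and $\mathcal N(z)=V((I-P)z)+L\|z_{H_1}\|$. Then $\mathcal N(u_l)\le L\rho\sqrt{h_1}$, and $\mathbb E\mathcal N(P_0\xi)\le L''+L\sqrt{h_1}$ by Jensen's inequality. The error in Lemma 6 is thus at most $\rho$ times a function of $(k,L,L',\sigma)$. Choose $\rho$ to make it at most $\sigma$.

With $G_0(\xi)=\bar G(P\xi,\xi_H)$, we have $\Psi(P\xi,\xi)=|U(\xi)-G_0(\xi)|$. The claim now follows from (13). ∎

*Proof (Proposition 1):* Take $\Lambda=2+2L+L\sqrt k$. By (4), $\mathbb EV((I-P_W)\xi)\le L'\triangleq L+L\sqrt k$. Hence every $G_0$ with $\mathbb E|U^W-G_0|\le1$ satisfies $\mathbb E|G_0|\le\Lambda$.

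*Cases (A) and (B).* Let $\rho\le\tau$ be a constant, restricted further below, and let $\theta_0=\rho^2$. If $W$ is not $\rho$-flat, then (i) holds with $E^+=E+\mathbb Re_j$ for some $j$. Assume therefore that $W$ is $\rho$-flat.

Write $a_i=s+u+u'$ with $s\in S$, $u\in\tau B_2$ and $u'\in LB_1$. Then $\|s\|\le3L$ and $\|P_Wu'\|\le L\rho$. By (5),

$$(I-P_W)a_i\in P_ES+5L\tau B_2+LB_1.$$

Apply Theorem 2 to $U^W$, with $T=P_ES\subset E$ and $\sigma=5L\tau$. It gives a constant $h\ge1$, a set $H$ with $|H|\le h$, and $G_0$ with $\mathbb E|U^W-G_0|\le120L\tau=\delta^2/2$. Lemma 5, with $K=k+h$ and $E^+=E+\mathbb R^H$, gives the second part of (7).

For the first part in case (B), let $\chi$ equal $1$ on $(-\infty,1]$, vanish on $[1+\delta,\infty)$, and be affine in between. Apply Lemma 6 to $\Psi(y,z)=\chi(U(y+(I-P_W)z))$, with $\ell=L/\delta$ and $\mathcal N=V((I-P_W)\cdot)/\delta$. This seminorm vanishes on $W$, so the error is at most $\delta$ for a sufficiently small constant $\rho$. Using Lemma 1(i) conditionally on $g$, we obtain

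$$f^*\le\mathrm{Prob}\{U(g+(I-P_W)\xi)\le1+\delta\}+\delta\le\mathrm{Prob}\{U^W\le1+\delta\}+\delta.$$

In case (A), the set $\mathcal K=\{U\le1+\delta\}$ contains a uniform neighborhood of $\{U\le1\}$. Its Gaussian measure is therefore $\Phi(r)\ge f^*$ with $r\in(0,\infty]$. The hypograph in Lemma 3 is a convex subset of $W\times\mathbb R$ with the same Gaussian measure. It contains the open ball of radius $r$ about the origin, since otherwise it would lie in a halfspace of smaller measure. In particular, it contains $(0,t)$ for $0\le t<r$. This says that $\mathrm{Prob}\{U^W\le1+\delta\}\ge\Phi(r)\ge f^*$.

*Case (C).* We first claim that there are constants $r_0$ and $\rho'>0$ with the following property. Let $(Y,Y')$ be symmetric and log-concave in $\mathbb R^m\times\mathbb R^m$, with coordinate variances at most $L^2$. Suppose that all cumulants of order at most $r_0$ involving both $Y$ and $Y'$ are at most $\rho'$ in absolute value. Then

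$$\mathrm{Prob}\{\|Y+Y'\|_\infty\le1+\tfrac\delta3\}\le\mathrm{Prob}\{\|Y\|_\infty\le1+\tfrac{2\delta}3\}+\tfrac\delta2.\tag{14}$$

Otherwise, take counterexamples with $r_0\to\infty$ and $\rho'\to0$, and pass to a weak limit. By Lemma 1(ii), all moments converge, and the limit has a finite moment generating function near zero. Its mixed cumulants vanish, so its two components are independent. Lemma 1(i) and the portmanteau theorem now contradict the failure of (14).

Choose $\rho$ with $2L^{r_0}\sqrt\rho\le\rho'$, and put $\theta_0=\rho/(c_2+\rho)$. By (6), every unit vector $u$ satisfies

$$u^TQ_Eu\le3\rho+(c_2+\rho)\|P_{E^+}u\|^2.$$

If (i) fails, then $u^TQ_Eu\le4\rho$ for all unit $u\in W$. Put $Y_i=(P_Ea_i)^T\xi$ and $Y_i'=(P_Wa_i)^T\xi$. A mixed cumulant of order $r\le r_0$ has one argument in $E$ and one in $W$, so it is at most $2L^r\sqrt\rho\le\rho'$ in absolute value. Thus (14) applies.

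By (5), the remainder $Y''_i=a_i^T\xi-Y_i-Y_i'$ satisfies $\mathbb E\|Y''\|_\infty\le\tau L\sqrt m=\delta^2/12$. Hence $\mathrm{Prob}\{\|Y''\|_\infty>\delta/3\}\le\delta/4$. Since $U=\|Y+Y'+Y''\|_\infty$ and $U^W=\|Y+Y''\|_\infty$, (14) gives the first part of (7). The second part follows from Lemma 5 with $G_0=\|Y\|_\infty$ and $K=m$. ∎

*Proof (Lemma 8):* Let $\zeta\in\mathbb R^d$ be the projection of $\xi$ onto the $d$ leading eigenvectors of $M$. Put $c_j=\mathbb E[\zeta\mid J=j]$ and $\Sigma=\mathbb E\|c_J\|^2$, so that $\Sigma\ge d\lambda_d(M)$. As in Eldan's stochastic localization, observe $Y=\sqrt t\,\zeta+g$, with $t>0$ and $g$ an independent standard Gaussian. Let $\eta(Y)=\mathbb E[\zeta\mid Y]$.

Set $F(z)=\mathbb E_g\eta(\sqrt t z+g)$. Then $\nabla F_l=\sqrt t\,\mathbb E_g[\eta_l\,g]$, so $\|\nabla F_l\|^2\le t\,\mathbb E_g\eta_l^2$. By Lemma 1(iii),

$$\mathbb E\|\eta\|^2=\mathbb E[\zeta^TF(\zeta)]\le\Big(d\sum_l\mathrm{Var}\,F_l(\zeta)\Big)^{1/2}\le\big(12td\,\mathbb E\|\eta\|^2\big)^{1/2}.$$

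Thus $\mathbb E\|\eta\|^2\le12td$, and $\mathbb E[c_J^T\eta]\le\Sigma/4+12td$.

Given $Y$, the density of $\zeta$ is $e^{-t\|z\|^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality [8], all its exponential tilts have covariance at most $I/t$. Hence $\mathbb E\exp\big(t\,c_j^T(\zeta-\eta)-t\|c_j\|^2/2\big)\le1$ for every $j$. Summing over $j$ and using Jensen's inequality gives

$$\mathbb E[c_J^T(\zeta-\eta)]\le\Sigma/2+(\log m')/t.$$

Since $\Sigma=\mathbb E[c_J^T\zeta]$, the two bounds yield $\Sigma\le48td+4(\log m')/t$. Optimizing over $t$ gives $\Sigma\le28\sqrt{d\log m'}$. ∎
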